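# Bridging Adversarial and Nonstationary Bandits When the Calendar Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** A switch budget on the oracle and a variational budget on the environment connect the adversarial and nonstationary bandit problems. Both budgets count changes along an ordering of the periods, which we call a calendar. We study an agent who knows neither budget and has $M$ candidate calendars, given for example by seasons or covariates. For almost every family of calendars and any fixed number of arms, we determine all attainable regret guarantees up to logarithmic factors. One policy can be optimal against both the static and the dynamic oracle on every calendar, but not against all the oracles in between. Over $T$ periods, the smallest possible ratio to the optimally tuned regret is $\tilde\Theta(\min\{M^{1/4},T^{1/14}\})$.

## 1. Introduction

In a multi-armed bandit problem, an agent pulls one of $K$ arms in each of $T$ periods and sees only the reward of that arm. When rewards change over time, there are two standard ways to judge her.

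- **Adversarial bandit.** The rewards are arbitrary, and the agent is compared with the best fixed arm (Auer et al. 2002).
- **Nonstationary bandit.** The mean rewards have total variation at most $V$, and the agent is compared with the best arm of each period (Besbes et al. 2019).

Chen, Yang and Zhang (2022) join the two through an oracle with a switch budget $S$. When the budgets are known, the optimal regret is, up to logarithmic factors,
$$R^*(S,V)=\sqrt{KT}+\min\{\sqrt{KST},\,(KV)^{1/3}T^{2/3}\}.$$
They observe that $S$ affects only the oracle, and ask whether a policy needs to know it. Zhang (2026) recently showed that it does not.

Both papers count changes between consecutive periods. This is often the wrong order for the pricing problems that motivate the model. A firm that charges one price on weekdays and another on weekends switches $\Theta(T)$ times, but only once if periods are sorted by day of the week. The same holds for a price that depends on temperature, once periods are sorted by temperature. The firm typically has many such orderings and does not know which one matters.

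With known budgets, $M$ candidate orderings cost only a logarithmic factor. With time as the only ordering, unknown budgets also cost only a logarithmic factor. We show that the two uncertainties together have a polynomial cost, and we compute it.

### 1.1. Our Results

Rank the calendars as $m=1,\dots,M$, and let $B\in[\sqrt{KT},T]$ be the regret the agent accepts against the static oracle. Define
$$F_B(m,S,V)=B+R^*(S,V)+\frac{KT}{B}\min\Big\{S,\ m,\ \Big(\frac{B\min\{S,V\}}{K}\Big)^{1/3}\Big\}.\tag{1}$$
The following hold for *generic* families of calendars, which include all but a vanishing fraction of families.

- For every $B$ and every ranking, one policy attains $F_B(m,S,V)$ for all $m$, $S$ and $V$ at once (Theorem 1).
- For every policy, there are a value of $B$ and a ranking such that its regret is at least $F_B(m,S,V)$ throughout the nontrivial range $\min\{S,V\}\le T/K$ (Theorem 2).

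The bounds match up to logarithmic factors, with one exception: when the last entry of the minimum in (1) is the smallest, the upper bound loses a factor of at most $K$. The first two entries are attained for arbitrary calendars. Table 1 shows the regimes for a policy that is optimal against the static oracle.

| Rank of the calendar | $S\le T^{1/4}$ | $S\ge T^{1/4}$ |
|---|---|---|
| $m\le\sqrt S$ | $\sqrt{ST}$ | $\sqrt{ST}$ |
| $\sqrt S\le m\le m^*$ | $m\sqrt T$ | $m\sqrt T$ |
| $m\ge m^*$ | $S\sqrt T$ | $S^{1/3}T^{2/3}$ |

*Table 1. Optimal regret for fixed $K$, $B\asymp\sqrt T$ and unrestricted variation, where $m^*=\min\{S,S^{1/3}T^{1/6}\}$. A variational budget caps every entry at $\sqrt T+V^{1/3}T^{2/3}$.*

The rate $S^{1/3}T^{2/3}$ is the hardest to attain. It keeps the regret sublinear for $S$ nearly as large as $T$, on as many as $T$ calendars, with no assumption on the rewards. The agent cannot afford to examine that many calendars separately, and an adversary can make irrelevant ones look promising. We prove that if many calendars look promising, a combination of them earns enough to pay for more exploration.

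### 1.2. Related Literature

The closest work is Zhang (2026), which covers one calendar, the order of time, following a partial result of Qian and Wei (2026). We use three ideas from Zhang's algorithm: splitting periods at random between a main learner and its tests, testing dyadic intervals with random sensitivity, and paying for faster learning with observed gains.

For several calendars, the best earlier guarantee we know is $\tilde O(B+SKT/B)$, from EXP4 with a prior. Marinov and Zimmert (2021) show that this type of tradeoff is unavoidable for worst-case policy classes, and for switching oracles against an adaptive adversary. Our environment is oblivious. Oh et al. (2019) study periodic oracles, and Chen, Wang and Wang (2020) study periodic mean rewards. Neither studies this tradeoff.

Our screening test uses the fact that a signal can be detected before it can be learned. Foster et al. (2019) use this fact for model selection in stochastic linear bandits. Our treatment of irrelevant calendars resembles Chang's (2002) lemma on large Fourier coefficients. The lower bound adapts the sparse-mixture method of signal detection (Ingster 1997, Baraud 2002) to an agent who chooses her samples and shares them across calendars.

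## 2. Problem Formulation

In period $t\in[T]$, the agent pulls $A_t\in[K]$ and observes $Y_{t,A_t}\in[0,1]$. Reward vectors are independent across periods, and their distributions, with means $\mu_{t,k}$, are fixed in advance. We assume $2\le K\le T$ and $M\le T$, and take $T$ to be a power of two.

A *calendar* is an ordering $\sigma_m(1),\dots,\sigma_m(T)$ of the periods. The hardness of an arm sequence $a$ and the variation of $\mu$ along calendar $m$ are
$$H_m(a)=1+\sum_{i<T}\mathbb I\{a_{\sigma_m(i)}\ne a_{\sigma_m(i+1)}\},\qquad V_m(\mu)=\sum_{i<T}\max_k|\mu_{\sigma_m(i),k}-\mu_{\sigma_m(i+1),k}|.$$
The regret of a policy $\pi$ is
$$R^\pi(m,S,V)=\sup_{V_m(\mu)\le V}\Big(\max_{H_m(a)\le S}\sum_t\mu_{t,a_t}-\mathbb E\sum_t\mu_{t,A_t}\Big),$$
where the supremum also ranges over reward distributions. The agent knows $K$, $T$ and the calendars. She is not given $m$, $S$ or $V$.

**Remark 1.** The order of time gives the model of Chen, Yang and Zhang (2022). The *seasonal calendar* of period $\omega$ sorts by $(t\bmod\omega,\ t)$. Sorting by independent, continuously distributed covariates gives independent uniformly random calendars.

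Throughout, $L=\lceil C_0\log T\rceil$ for a sufficiently large absolute constant $C_0$, and $\tilde O$, $\tilde\Omega$, $\tilde\Theta$ hide powers of $L$. The letter $C$ denotes absolute constants that do not depend on $C_0$.

For a power of two $N\le T$, cut each calendar into $N$ consecutive blocks of $T/N$ periods, called *$N$-cells*. Cells of different calendars are regarded as distinct. Given a collection $\mathcal C$ of $N$-cells, with deadlines $\tau_c$ that depend only on the calendar of $c$, let
$$f_t=\sum_{c\in\mathcal C}\mathbb I\{t\le\tau_c\}\big(\mathbb I\{t\in c\}-1/N\big).\tag{2}$$
For $E\subseteq[T]$, let $\mathrm{rep}_m(E)$ be $|E|$ minus the number of $N$-cells of calendar $m$ that meet $E$.

**Definition 1.** The calendars are *generic* if, for all $N$, $E$, $\mathcal C$ and deadlines, with $\kappa=|\mathcal C|$,
$$\Big|\sum_{t\in E}f_t\Big|\le\sqrt{L(|E|+\kappa)|E|\kappa/N}+L(|E|+\kappa),\tag{G1}$$
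$$\sum_m\big(\mathrm{rep}_m(E)-4|E|^2/N-L\big)_+\le L|E|.\tag{G2}$$

Both conditions say that no set of periods is unusually clustered in many calendars at once.

**Proposition 1.** Independent uniformly random calendars are generic with probability at least $1-1/T$.

## 3. The Screen–Pilot–Track (SPT) Algorithm

The algorithm maintains an *incumbent* learner, which proposes an arm $z_t$ in each period, and looks for ways to improve on it.

A *schedule* is a sequence $e\in\{0,1,\dots,K\}^T$, where $e_t=0$ stands for the arm $z_t$. Its *length* $|e|$ is the least $\kappa\ge1$ for which it has one of the following forms, with $e_t=0$ wherever it is unspecified.

1. Choose at most $\kappa$ disjoint cells, each with an arm and a time interval. Play that arm where the cell meets the interval.
2. Play one arm on a *threshold set* $\{t\in J:\pm f_t\ge\vartheta\}$. Here $J$ is a time interval and $f$ is given by (2) with at most $\kappa$ cells.

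There are $T^{O(\kappa)}$ schedules of length $\kappa$. We can therefore fix a prior $\nu$ with $\nu(e)\ge T^{-C|e|}$.

The algorithm has three subroutines, specified in Appendix A.

- A **tracker** with budget $\beta$ runs exponential weights over schedules. Its regret against $e$ is $\tilde O(\beta+|e|KT/\beta)$ on every time interval. The incumbent is a tracker restricted to schedules without zeros.
- A **pilot** with resolution $r$ examines random cells of one calendar. It costs $\tilde O(KT/r)$ and detects an improvement of about $r$ along that calendar.
- A **screen** examines all calendars with one common sample and flags a few of them for pilots.

Pilots and screens may raise an *alarm*, which carries a number called its *size*.

**Algorithm 1 (SPT).** The inputs are $B$ and a ranking of the calendars. For $b=B,2B,4B,\dots$, run the following stage until it ends or the horizon is reached.

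1. Start a new incumbent with budget $b$. For each $\beta\in\{b,2b,\dots\}$ with $\beta\le T$, create a *challenger*, which is a tracker with budget $\beta$. Challenger $b$ starts at once. Every other challenger draws a ticket $j\in\{0,\dots,\log_2T\}$ with probability proportional to $2^j$. It starts after $j$ alarms have been sent to it, and proposes $z_t$ until then.
2. The *components* are the incumbent, the challengers, one component for all pilots, and one for all screens. Let $n\le\log_2T+4$ be their number. In each period the incumbent proposes $z_t$, and then the others propose arms. A uniformly random component *owns* the period. Its arm is pulled and it records the reward. The others record zero.
3. Run the tests in epochs. At the start of an epoch, do the following for each $r\in\{b,2b,\dots\}$ with $r\le T$.
   - Start a pilot with resolution $r$ on each calendar $m\le rb/(KT)$.
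   - If the calendars are generic and $L^4b\le r\le T/K$, start a screen for each arm and each power of two $N\le\min\{(rb/(2KT))^2,r\}$. When it flags a calendar, start a pilot there with resolution $Kr$.
4. The first alarm ends the epoch and discards its tests. Send the alarm to the challenger with the least budget that is at least its size, if there is one. After $L^2$ epochs, start no further tests.
5. A started challenger $\beta$ *claims* when its recorded rewards since it started exceed the incumbent's by $L^3\beta$. The first claim ends the stage.

An alarm shows that a challenger would have been profitable in the past, but the opportunity may be over. The tickets handle this. Every ticket that was followed by another alarm is profitable, so only the latest ticket can lose. Since it is only twice as likely as the previous one, the earlier gains cover its loss in expectation.

### 3.1. Regret Analysis of Algorithm 1

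**Theorem 1.** Let $\sqrt{KT}\le B\le T$. The following hold for all $m\in[M]$, $S\in[T]$ and $V\ge0$.

(a) For arbitrary calendars,
$$R^{\rm SPT}(m,S,V)=\tilde O\big(B+R^*(S,V)+\min\{S,m\}KT/B\big).$$

(b) For generic calendars, also $R^{\rm SPT}(m,S,V)=\tilde O\big(K\,F_B(m,S,V)\big)$.

The three entries of the minimum in (1) come from the incumbent, the ranked pilots and the screens, in that order. The proof is in Appendix A.

## 4. Lower Bound

**Theorem 2.** Let the calendars be generic and let $\pi$ be any policy. Let $B$ be the larger of $\sqrt{KT}$ and the worst-case regret of $\pi$ on stationary instances. The calendars can be ranked so that
$$R^\pi(m,S,V)=\tilde\Omega\big(F_B(m,S,V)\big)$$
for all $m$, $S$ and $V$ with $\min\{S,V\}\le T/K$.

The construction starts from a stationary instance and makes an inferior arm the best arm on a few random cells of one calendar. The agent can pull this arm only rarely. Pulls spread over many cells reveal almost nothing. Pulls concentrated in a few cells are informative, but by genericity they can be concentrated in only a few calendars.

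Some condition on the calendars is necessary, since they could all be equal. A slightly weaker bound holds for seasons.

**Proposition 2.** Consider $M\le(T/K)^{1/6}$ seasonal calendars whose periods are pairwise coprime and lie in $[M^2,T^{1/j}]$ for an integer $j\ge1$. The conclusion of Theorem 2 holds after division by $\Gamma=j+9(KM^2)^{1/j}$. For $V\ge1$, it matches Theorem 1(a) up to $\tilde O(\Gamma)$.

Both proofs are in Appendix B.

## 5. The Price of Adaptation

**Corollary 1.** For generic calendars and fixed $K$,
$$\inf_\pi\ \sup_{m,S,V}\frac{R^\pi(m,S,V)}{R^*(S,V)}=\tilde\Theta\big(\min\{M^{1/4},T^{1/14}\}\big).$$
Nevertheless, one policy has regret $\tilde O(\sqrt T)$ against the static oracle and $\tilde O(\sqrt T+\min_mV_m(\mu)^{1/3}T^{2/3})$ against the dynamic oracle on every instance.

*Proof.* The last term of (1) never exceeds $(KV)^{1/3}T^{2/3}$. Taking $B=\sqrt{KT}$ proves the second statement. It also shows that, up to constants, the ratio $F_B/R^*$ is largest when $V=T$.

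The maximum over $S$ of $\min\{S,M,(SB)^{1/3}\}/\sqrt S$ has order $\min\{\sqrt M,B^{1/4}\}$. By Theorems 1 and 2, the quantity in the corollary is therefore
$$\tilde\Theta\Big(\min_B\max\Big\{\frac B{\sqrt T},\ \frac{\sqrt T}B\min\{\sqrt M,B^{1/4}\}\Big\}\Big).$$
The minimum is attained at $B\asymp\min\{M^{1/4}\sqrt T,T^{4/7}\}$. ∎

## 6. Future Directions

The factor $K$ in Theorem 1(b) leaves a gap when there are many arms. We also do not know the full tradeoff for large families of seasonal calendars, which need not be generic. Finally, our results concern statistical limits. We have not optimized the large powers of $\log T$ or given an efficient implementation, and we report no experiments.

## References

- Auer, P., N. Cesa-Bianchi, Y. Freund, R. Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32.
- Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* 8.
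- Besbes, O., Y. Gur, A. Zeevi (2019). Optimal exploration–exploitation in a multi-armed bandit problem with non-stationary rewards. *Stochastic Systems* 9.
- Beygelzimer, A., J. Langford, L. Li, L. Reyzin, R. Schapire (2011). Contextual bandit algorithms with supervised learning guarantees. *AISTATS*.
- Chang, M.-C. (2002). A polynomial bound in Freiman's theorem. *Duke Math. J.* 113.
- Chen, N., C. Wang, L. Wang (2020). Learning and optimization with seasonal patterns. arXiv:2005.08088.
- Chen, N., S. Yang, H. Zhang (2022). Bridging adversarial and nonstationary multi-armed bandit. arXiv:2201.01628.
- Foster, D., A. Krishnamurthy, H. Luo (2019). Model selection for contextual bandits. arXiv:1906.00531.
- Herbster, M., M. Warmuth (1998). Tracking the best expert. *Machine Learning* 32.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.
- Ingster, Y. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6.
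- Marinov, T., J. Zimmert (2021). The Pareto frontier of model selection for general contextual bandits. arXiv:2110.13282.
- Oh, S., A. M. Appavoo, S. Gilbert (2019). Periodic bandits and wireless network selection. arXiv:1904.12355.
- Page, E. S. (1954). Continuous inspection schemes. *Biometrika* 41.
- Qian, J., C.-Y. Wei (2026). Achieving optimal static and dynamic regret simultaneously in bandits with deterministic losses. arXiv:2602.07418.
- Zhang, M. (2026). Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547.

## Appendix A. Proofs of Upper Bounds

We may assume $L\le T$, since otherwise the bounds are trivial. "With high probability" (w.h.p.) refers to events whose failure probabilities total at most $T^{-10}$. Union bounds over $T^{O(1)}$ events are absorbed in $C_0$, and failures contribute $O(1)$ to the expectations below.

We use Freedman's inequality in the following form. If $\xi_t$ are martingale differences with $\lambda|\xi_t|\le1$, then with probability at least $1-\delta$,
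$$\sum_t\xi_t\le\lambda\sum_t\mathbb E[\xi_t^2\mid\text{past}]+\lambda^{-1}\log(1/\delta).\tag{3}$$

Fix a stage. A component that proposes arm $k$ records a reward $Y'_t$ with conditional mean $\mu_{t,k}/n$. On a time interval $J$, define the *lead* of a schedule $e$ and the *profit* of a component with proposals $A'_t$ by
$$G_J(e)=\frac1n\sum_{t\in J}(\mu_{t,e_t}-\mu_{t,z_t}),\qquad P_J=\frac1n\sum_{t\in J}(\mu_{t,A'_t}-\mu_{t,z_t}).$$
An alarm of size $D$ is *sound* if some schedule with $|e|\le D^2/(KT)$ has lead at least $L^5D$ on a subinterval of the epoch.

We analyze each subroutine as if it were never interrupted. The incumbent's trajectory depends only on the owners, its own randomness and the rewards in its own periods. The trajectory of challenger $b$ depends only on these and on its own randomness and rewards.

If $H_m(a)\le S$, the maximal cells of calendar $m$ on which $a$ is constant partition $[T]$. At most $2S$ of them have any given size, because the parent of each contains a switch. In particular, $|a|\le LS$.

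### A.1. Trackers

The tracker combines the exploration bonus of EXP4.P (Beygelzimer et al. 2011) with fixed share (Herbster and Warmuth 1998). Put $\eta=\beta/(2KT)$ and start with weights $w=\nu$, renormalized in the case of the incumbent. Let $q_{t,k}$ be the weight of the schedules that recommend $k$. Draw $A'_t$ from $p_{t,k}=(1-K\eta)q_{t,k}+\eta$, and set
$$\hat Y_{t,k}=\frac{Y'_t\,\mathbb I\{A'_t=k\}}{p_{t,k}},\qquad g_{t,k}=\hat Y_{t,k}+\frac{2\eta}{p_{t,k}},$$
$$w_{t+1}(e)=\Big(1-\frac1T\Big)\frac{w_t(e)\exp(\eta g_{t,e_t})}{Z_t}+\frac{\nu(e)}T,\qquad Z_t=\sum_kq_{t,k}\exp(\eta g_{t,k}).$$

**Lemma 1.** W.h.p., for all of the tracker's schedules $e$ and all intervals $J$ after it starts,
$$G_J(e)+\eta\sum_{t\in J}\frac1{p_{t,e_t}}\le P_J+L\Big(\beta+\frac{|e|KT}\beta\Big).$$

*Proof.* Since $\nu(e)/T\le w_t(e)\le1$,
$$\eta\sum_Jg_{t,e_t}\le\log\frac{4T}{\nu(e)}+\sum_J\log Z_t.$$
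We have $q\le2p$ and $\eta g\le2$. The inequality $\exp(x)\le1+x+2x^2$ on $[0,2]$ then gives
$$\eta^{-1}\log Z_t\le Y'_t+CK\eta+8\eta\sum_k\hat Y_{t,k}.$$
Apply (3) with $\lambda=\eta$ and a union bound weighted by $\nu$. Up to additive errors $C|e|\log T/\eta$, we obtain
$$\sum_J\frac{\mu_{t,e_t}}n\le\sum_J\Big(\hat Y_{t,e_t}+\frac\eta{p_{t,e_t}}\Big),\qquad\sum_JY'_t\le\sum_J\frac{\mu_{t,A'_t}}n+\eta T,\qquad\sum_{t,k}\hat Y_{t,k}\le2KT.$$
Combining these inequalities proves the lemma. ∎

By Azuma's inequality, the difference of recorded rewards in Step 5 is w.h.p. within $L\sqrt T$ of the challenger's profit. Lemma 1 with $e\equiv0$ and the claim rule thus give
$$P_J\ge-2L\beta\ \text{ for every }J,\qquad\text{total profit at a claim}\ge L^3\beta/2.\tag{4}$$
Up to its claim, the challenger's profit on any interval is at most $2L^3\beta$. On such intervals,
$$G_J(e)+\eta\sum_{t\in J}1/p_{t,e_t}\le3L^3\beta+L|e|KT/\beta.\tag{5}$$
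The schedule certified by a sound alarm violates (5). Hence *a challenger that started before an epoch must claim before that epoch sends it a sound alarm*.

### A.2. Pilots

We first test one arm $k$ on one cell $c$ with $|c|\le W$, at a level $g\in[4L,W]$. The test is a CUSUM rule (Page 1954) with a variable sampling rate.

Put $\alpha=L/g$ and $\bar q=\alpha^2W$, and start at $U=0$. In each period $t\in c$, *probe* with probability $q_t=\min\{\bar q,4\alpha\exp(U)\}$. A probe proposes $k$ or $z_t$ with equal probability, and sets $X_t=2Y'_t/q_t$ or $X_t=-2Y'_t/q_t$ respectively. Without a probe, $X_t=0$. Update
$$U\leftarrow\max\{0,\ U+\alpha X_t+4\alpha^2/q_t\}.$$
The test *fires* and stops when $U\ge5L$.

Let $d_t=(\mu_{t,k}-\mu_{t,z_t})/n$. The *advantage* of $(c,k)$ is the largest value of $\sum_{t\in c\cap J}d_t$ over intervals $J$ elapsed since the start.

**Lemma 2.** W.h.p., the test does not fire while the advantage is below $g$, and has fired once it reaches $6g$. Up to any stopping time, its probes have expected profit at least $-C\alpha|c|$.

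*Proof.* We have $4\alpha\le q_t$ and $\alpha\le1/4$, so each step changes $U$ by at most one. Also $\mathbb EX_t=d_t$ and $\mathbb EX_t^2\le4/q_t$ conditionally on the past. By (3), on every interval,
$$\alpha\Big|\sum(X_t-d_t)\Big|\le\sum4\alpha^2/q_t+L.$$
An advantage of $6g$ therefore forces $U\ge5L$.

Conversely, consider the final stretch before firing on which $U>L$. There $q_t=\bar q$, so $\sum4\alpha^2/q_t\le4$, and $U$ rises by at least $4L-1$. Hence $\alpha\sum d_t\ge3L-9\ge L$.

For the profit, let $\Phi(u)=\int_0^u\min\{\bar q,4\alpha\exp(x)\}\,dx$. For the increment $y=\alpha X_t+4\alpha^2/q_t$, we have $\Phi(U+y)\le\Phi(U)+q_ty+2q_ty^2$. Reflection at zero adds at most $4\alpha^2|X_t|$. The conditional drift of $\Phi(U)$ is thus at most $\alpha q_td_t+C\alpha^2$. Since $\Phi(U)$ starts at zero and stays nonnegative, $\mathbb E\sum q_td_t\ge-C\alpha|c|$. The expected profit is half of this sum. ∎

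A pilot with resolution $r$ uses $\theta=L^{10}r$, the least power of two $S_r\ge r^2/(KT)$, and $W=T/S_r$. A *layer* consists of a cell size at most $W$ and a level $g\in\{\theta,\theta/2,\dots,\theta/S_r\}$ with $g\le W$.

In each layer, select every cell independently with probability $\min\{1,Lg/\theta\}$, and test all $K$ arms on it. Raise an alarm of size $2r$ when, in some layer, tests have fired on $\min\{\theta/g,2L\}$ distinct cells.

Probes of all running pilots are made mutually exclusive, and $z_t$ is proposed if there is none. If the caps $\bar q$ of the tests covering a period sum to more than one, all pilots stop for the rest of the stage.

**Lemma 3.** The pilots' expected profit in a stage is at least $-b$. W.h.p. they are not stopped in this way, and their alarms are sound. Moreover, w.h.p., while a pilot with resolution $r$ runs on calendar $m$, every $a$ with $H_m(a)\le S_r$ accumulates lead $\tilde O(r)$.

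*Proof.* By Lemma 2, a layer has expected loss at most $CL^2KT/\theta$, so a pilot has expected loss at most $L^4KT/\theta$. A screen flags at most $3Lrb/(2KT)$ calendars, by its construction below. Summing over the pilots in Step 3 gives at most $b/L^2$ per epoch, and hence $b$ per stage.

In a given period, one layer contributes at most $K\bar q\le L^2KTS_r/\theta^2\le1/L$ to the sum of caps. Its mean contribution is at most $L^3KT/\theta^2$. These means total at most $L^{-2}$ over the pilots of an epoch. By (3), the sum is w.h.p. below one.

Call a cell *$g$-good* if some arm has advantage at least $g$ on it. Given the pilot's starting time, the selection of cells is independent of the incumbent's trajectory, and hence of which cells are good. Chernoff's bound gives two facts at all times.

- If fewer than $\theta/g$ cells of a layer are $g$-good, fewer than $2L$ of them are selected.
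- If at least $4L\theta/g$ cells are $6g$-good, at least $2L$ of them are selected.

By the first fact, an alarm implies that there are $\theta/g\le S_r$ disjoint $g$-good cells. They define a schedule with lead at least $\theta$, so the alarm is sound.

By the second fact, before an alarm each layer has fewer than $4L\theta/g$ cells that are $6g$-good. No cell of size at most $W$ is $6\theta$-good, since at level $\theta$ one firing suffices. Partition $a$ into constant cells of size at most $W$, with at most $2S_r$ of each size. Each size contributes lead at most
$$2S_r\cdot\frac{6\theta}{S_r}+\sum_g\frac{4L\theta}g\cdot12g=\tilde O(r).$$
The alarm period itself adds at most one. ∎

### A.3. Screens

We first describe a screen abstractly. Fix $\eta\le1/2$, a resolution $r\in[1/\eta,T]$, $s=\eta r$, and a power of two $N\le\min\{s^2,r\}$. All cells in this subsection are $N$-cells.

On an interval of periods, let $d_t\in[-1,1]$, $v_t\in[1,1/\eta]$ and $|\gamma_t|\le T^C$ be deterministic. Let $X_t$ be independent, with
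$$\mathbb EX_t=d_t,\qquad|X_t|\le2v_t,\qquad\mathbb EX_t^2\le4v_t.$$
The screen observes $X_t$, $v_t$ and $\gamma_t$. At a given time, write $\gamma$ for the current $\gamma_t$, and $\tilde G$ and $\Lambda$ for the sums of $d_t$ and $v_t$ so far. A subscript $c$ restricts a sum to cell $c$. Assume that at all times
$$\tilde G+\eta\Lambda\le r,\qquad|\gamma-\tilde G|\le L(\sqrt\Lambda+1/\eta).\tag{6}$$

Let $D$ be the least power of two that is at least $|\gamma|+L^3r+NKT/r$. Put
$$w=D/N,\qquad u=w+1/\eta,\qquad\sigma^2=uw,\qquad U=L^2u.$$
A cell is *regular* if $\Lambda_c\le L^2w/\eta$. For each calendar, compute over the elapsed periods
$$\hat q_c=\Big(\sum_{t\in c}X_t-\frac\gamma N\Big)^2-\sum_{t\in c}X_t^2,\qquad\hat\Psi=\sum_{c\text{ regular}}\min\{\hat q_c,16U^2\}.$$

Flag a calendar the first time that it has more than $s$ irregular cells or that $\hat\Psi\ge L^{20}s\sigma^2$. Process flags one at a time. Once $\lceil2s\rceil$ calendars have been flagged at the same value of $D$, stop with an alarm of size $D$. Since $D$ takes at most $L$ values, at most $3Ls$ calendars are flagged.

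**Lemma 4.** For generic calendars, the following hold w.h.p.

(i) At every time before the alarm, each unflagged calendar has at most $L^{21}s$ exceptional cells such that the remaining cells satisfy
$$\sum_c(\tilde G_c-KT/r)_+\le L^{21}r.$$

(ii) At an alarm of size $D$, some threshold set $E$ of elapsed periods, defined by at most $D^2/(KT)$ cells, satisfies $\sum_{t\in E}d_t\ge L^7D$.

*Proof.* **Step 1: parameter bounds.** By (6) and $1/\eta\le r$,
$$|\gamma-\tilde G|\le2L\sqrt{r(r+|\tilde G|)}\le\tfrac12(r+|\tilde G|)+2L^2r.$$
This gives $r+|\tilde G|\le2D$. Using also $\tilde G\le r$, we obtain
$$|\tilde G|\le2D,\qquad\eta\Lambda\le2D,\qquad|\gamma-\tilde G|\le3L\sqrt{rD},\qquad\gamma\le L^3r.\tag{7}$$
The definitions give
$$w\ge KT/r\ge1,\qquad s\sigma^2\ge rw\ge KT,\qquad u^2\le2s\sigma^2,\qquad D^2\ge4NKT.\tag{8}$$
For the third inequality, note that $u/w=1+N/(\eta D)\le1+s$.

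**Step 2: accuracy of the statistic.** Let $y_c=\tilde G_c-\gamma/N$ and $\Psi=\sum_{c\text{ regular}}\min\{y_c^2,9U^2\}$. We claim that w.h.p., for every calendar and time,
$$\Psi/3-L^6s\sigma^2\le\hat\Psi\le2\Psi+L^6s\sigma^2.\tag{9}$$

Put $\xi_t=X_t-d_t$. A regular cell has $\Lambda_c\le L^2\sigma^2$. By Bernstein's inequality, w.h.p. $|\sum_{t\in c}\xi_t|\le U$ and $\sum_{t\in c}X_t^2\le U^2$. If $|y_c|>3U$, the cell therefore contributes between $3U^2$ and $16U^2$ to $\hat\Psi$, and $9U^2$ to $\Psi$.

If $|y_c|\le3U$, then $|\hat q_c|\le16U^2$ on the same event, and
$$\hat q_c=y_c^2-\sum_{t\in c}d_t^2+2\sum_{t\in c}(y_c-d_t)\xi_t+\sum_{t\ne t'\in c}\xi_t\xi_{t'}.$$
These variables are independent across the cells of one calendar. They have mean $y_c^2-\sum_{t\in c}d_t^2$ and variance at most $C(y_c^2U^2+L^4\sigma^4)$. They are bounded by $T^C$, so truncating them at $\pm16U^2$ changes their total mean by less than one.

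Apply Bernstein's inequality to the truncated variables. Over these cells, $\sum\hat q_c$ differs from $\sum y_c^2$ by at most
$$\tfrac12\sum y_c^2+T+LU^2+L^3\sqrt N\sigma^2.$$
Now (8) and $\sqrt N\le s$ give (9).

**Step 3: proof of (i).** An unflagged calendar has $\Psi\le6L^{20}s\sigma^2$. Call a cell exceptional if it is irregular or if $y_c\ge u/4$. Since $\sigma\le u$, there are at most $s+96L^{20}s\le L^{21}s$ such cells.

The definition of $D$ and the bound $\gamma\le L^3r$ give $\gamma\le-D/2+3L^3r+NKT/r$. Hence
$$\tilde G_c-KT/r\le y_c-w/2+3L^3r/N.$$
If $w\ge1/\eta$, every other cell has $y_c<u/4\le w/2$. If $w<1/\eta$, then $u\le2/\eta$, and over the other cells
$$\sum_c(y_c-w/2)_+\le\frac\Psi{2w}\le3L^{20}su\le6L^{20}r.$$
This proves (i) in both cases.

**Step 4: irregular cells cause few flags.** Consider the calendars flagged at the value $D$ of the alarm. Give each its flagging time as a deadline, and evaluate its statistics at that time.

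By (G1), the number of incidences between a set $E$ and $\kappa$ cells, counted up to their deadlines, is at most
$$2|E|\kappa/N+2L(|E|+\kappa).\tag{10}$$
Take the $\kappa$ irregular cells of these calendars, let $E$ be the set of elapsed periods with $v_t>x$, and integrate over $x\in[0,1/\eta]$. With (7), this gives
$$\kappa L^2w\le4w\kappa+4LD+2L\kappa.$$
Thus $\kappa\le N\le s^2$. Fewer than $s$ of the calendars were therefore flagged for irregular cells. By (9), at least $s$ of them have $\Psi\ge L^{20}s\sigma^2/4$.

**Step 5: selecting cells of equal strength.** From these calendars, discard the irregular cells and those with $y_c^2<y_0^2:=L^{20}s\sigma^2/(8N)$. The remaining cells contribute at least $L^{20}s^2\sigma^2/8\ge L^{20}uD/8$ to the sum of the $\Psi$'s. Also $y_0\le3U$, since $\Psi\le9NU^2$.

Group the remaining cells by the sign of $y_c$ and the dyadic range of $\min\{|y_c|,3U\}$. There are at most $L$ groups. Hence, for some $y\in[y_0,3U]$, at least $L^{19}uD/(32y^2)$ cells have the same sign and $|y_c|\ge y$. By (8) and $N\le r$,
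$$y^2\ge\frac{L^{20}rD}{8N^2}\ge\frac{L^{20}}8\max\Big\{w,\frac{KT}N\Big\}.\tag{11}$$

Put $x=L^9w/y$ and $\kappa=\lceil N\max\{x,x^2\}\rceil$. Since $w\le u$ and $y\le3L^2u$, the group contains at least $\kappa$ cells. Keep exactly $\kappa$ of them. By (11), $NKTx^2\le8D^2/L^2$. Together with $D^2\ge4NKT$, this gives $\kappa\le D^2/(KT)$.

**Step 6: combining the cells.** Define $f$ by (2) for these cells, multiplied by their common sign. By (7) and (11), $|\gamma-\tilde G|/N\le y/4$ at each flagging time. Summing over the elapsed periods,
$$\sum_tf_td_t=\pm\sum_c(\tilde G_c-\tilde G/N)\ge3\kappa y/4.$$

Let $\lambda=4L\max\{1,x\}$. By (11), $\lambda\le y/8$. By (G1), $|\sum_{t\in E}f_t|\le\lambda\kappa$ whenever $|E|\le\kappa$. So fewer than $\kappa$ periods have $f_t>\lambda$, and their values sum to at most $\lambda\kappa$. The same holds for $-f$.

Let $\bar f$ be $f$ clipped to $[-\lambda,\lambda]$. Then $\sum_t\bar f_td_t\ge3\kappa y/4-2\lambda\kappa\ge\kappa y/2$. For $\vartheta$ uniform on $[-\lambda,\lambda]$,
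$$\mathbb E_\vartheta\sum_{t:f_t\ge\vartheta}d_t=\frac{\tilde G}2+\frac1{2\lambda}\sum_t\bar f_td_t\ge-D+\frac{Nxy}{16L}=\Big(\frac{L^8}{16}-1\Big)D.$$
Some threshold attains this mean, which proves (ii). ∎

**Use in Algorithm 1.** Let $p_t$ be the distribution of challenger $b$, and let $\eta=b/(2KT)$. The screen component tosses a fair coin. On heads it proposes $A'_t\sim p_t$, and on tails it proposes $z_t$. For arm $k$, set $v_t=1/p_{t,k}$ and
$$X_t=2Y'_t\big(v_t\,\mathbb I\{\text{heads},A'_t=k\}-\mathbb I\{\text{tails}\}\big),\qquad d_t=\mathbb I\{\text{the screens own }t\}(\mu_{t,k}-\mu_{t,z_t}).$$
Let $\gamma$ be the sum, over the epoch so far, of challenger $b$'s estimate $\hat Y_{t,k}$ minus the incumbent's recorded reward.

Let $\tilde G_J(e)$ be the sum of $\mu_{t,e_t}-\mu_{t,z_t}$ over the periods of $J$ owned by the screens. Azuma's inequality and a union bound give, w.h.p.,
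$$|\tilde G_J(e)-G_J(e)|\le L\sqrt{T|e|}\qquad\text{for all }e\text{ and }J.\tag{12}$$
Until challenger $b$ claims, the first part of (6) follows from (5), (12) and $r\ge L^4b$. The second part follows from (3) with a union bound over dyadic $\lambda$. Indeed, $\gamma-\tilde G$ is a martingale with increments at most $C/\eta$ and conditional variances at most $Cv_t$.

Now condition on the history before the epoch, on all owners, and on the trajectories of the incumbent and challenger $b$. Then $d_t$, $v_t$ and $\gamma_t$ are deterministic, and the $X_t$ are independent with the required moments. So Lemma 4 applies. By (12), the screens' alarms are w.h.p. sound.

### A.4. Proof of Theorem 1

Fix an arm sequence $a$, and let $I$ be the periods of a stage. Conditionally on the earlier stages, the expected regret against $a$ on $I$ is
$$\mathbb E\Big[nG_I(a)-\sum_{\text{components}}P_I\Big].\tag{13}$$

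**The profits.** For challenger $\beta$, let $\Pi_\beta$ be its profit on $I$, reduced by $L^3\beta/4$ if it claims. By (4), $\Pi_\beta\ge-2L\beta$ in all cases, and $\Pi_\beta\ge L^3\beta/4$ after a claim.

Let $\beta>b$, and fix all randomness except its ticket $j$. The high-probability events hold for each fixed ticket, and also if the challenger never starts, so we may assume them for all these cases. The challenger affects the other components only by ending the stage.

Let $j^*$ be the number of alarms it would receive in the stage if it never started. If $j<j^*$, it starts before a sound alarm's epoch and therefore claims. If $j>j^*$, then $\Pi_\beta=0$. Only $j=j^*$ can lose. When $j^*\ge1$, that loss is covered by ticket $j^*-1$, which is at least half as likely. Ticket $0$ has probability at most $1/T$. Hence $\mathbb E\Pi_\beta\ge-3L$.

The screens' expected profit is half that of challenger $b$. The pilots' expected profit is at least $-b$. Thus (13) is at most
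$$\mathbb E[nG_I(a)]+L^2b-\tfrac14L^3b\,\mathbb P(\text{the stage ends with a claim}).\tag{14}$$

**The lead.** Let $H_m(a)\le S$ and $\rho\ge\max\{B,\sqrt{KST}\}$. If $b\ge\sqrt L\rho$, Lemma 1 for the incumbent gives $nG_I(a)\le2L^2b$.

Suppose instead that $b<\sqrt L\rho$. Each challenger receives at most $\log_2T+1$ sound alarms, so w.h.p. the limit of $L^2$ epochs is not reached. We bound $G_I(a)$ in three cases. In each, the bound is trivial if the resolution required exceeds the range in Step 3.

*Case 1: $\rho\ge SKT/B$.* Lemma 1 for the incumbent gives $G_I(a)=\tilde O(\rho)$.

*Case 2: $\rho\ge mKT/B$.* Take the least resolution $r\ge\rho$. Calendar $m$ has a pilot with this resolution throughout every epoch. Lemma 3 gives $G_I(a)=\tilde O(\rho)$.

*Case 3: the calendars are generic, and $a$ is constant on the $N$-cells of calendar $m$ for some $N\le\min\{(\rho B/(2KT))^2,\rho\}$.* Take the least resolution $r\ge\max\{\rho,L^4b\}$. Consider an epoch before calendar $m$ is flagged at this resolution.

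Partition $a$ into its at most $LS$ maximal constant cells. Apply Lemma 4(i) to each arm and each cell size. The nonexceptional cells contribute at most
$$KL^{22}r+LS\cdot KT/r=\tilde O(Kr)$$
to $\tilde G(a)$. The exceptional cells form a schedule of length at most $KL^{22}s$, where $s=rb/(2KT)$. By (5) for challenger $b$ and (12), they also contribute $\tilde O(Kr)$. By (12), the lead of $a$ before the flag is $\tilde O(Kr)$. After the flag, Lemma 3 applies with resolution $Kr$. Hence $G_I(a)=\tilde O(K\rho)$.

**Summing the stages.** Apart from the terms in $\rho$, a stage contributes at most $3L^2b$ to (14). The preceding claim contributes $-L^3b/8$, which cancels this for every stage but the first. There are at most $L$ stages. The regret against $a$ is therefore $\tilde O(\rho)$ in Cases 1 and 2, and $\tilde O(K\rho)$ in Case 3.

**The variational budget.** On an $N$-cell with internal variation $V_c$, the best fixed arm loses at most $\min\{1,2V_c\}T/N$ against the dynamic oracle.

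Let $S'=\max\{1,V^{2/3}(T/K)^{1/3}\}$. If $S>S'$, replace the oracle by the best arm on each $N$-cell, where $N\in(S'/2,S']$. This loses at most $4(KV)^{1/3}T^{2/3}$. We may thus assume $S\le S'$, so that $\sqrt{KST}\le R^*(S,V)$. Cases 1 and 2 now prove (a).

For (b), put
$$\rho=2\Big(B+\sqrt{KST}+\frac{KT}B\big(B\min\{S,V\}/K\big)^{1/3}\Big),$$
and assume $\rho\le T$, since otherwise this bound is trivial. Let $N$ be the largest power of two allowed in Case 3. On every $N$-cell that contains a switch of the oracle, use the best fixed arm instead. The new sequence has hardness at most $3S\le\rho^2/(KT)$, and it loses at most $2\min\{S,V\}T/N\le C\rho$. Case 3 bounds the regret by $\tilde O(K\rho)$. Taking the smaller of this bound and (a) proves (b). ∎

## Appendix B. Proofs of Lower Bounds

### B.1. Proof of Proposition 1

Fix $N$, $E$, $\mathcal C$ and the deadlines. The sum in (G1) is a centered sum of independent hypergeometric variables, one per calendar, whose means total at most $|E|\kappa/N$. Their moment generating functions are dominated by the binomial ones (Hoeffding 1963, Theorem 4). By Bernstein's inequality, (G1) fails with probability at most $2\exp(-L(|E|+\kappa)/2)$. There are $T^{O(|E|+\kappa)}$ choices of each size, so a union bound applies.

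Condition (G2) is trivial if $|E|>N/4$. Otherwise, reveal the positions of the periods of $E$ one at a time. Each falls in an occupied cell with conditional probability at most $2|E|/N$. Hence $\mathbb E\exp(\mathrm{rep}_m(E))\le\exp(4|E|^2/N)$.

For a fixed set of $j$ calendars, the sum of $\mathrm{rep}_m(E)-4|E|^2/N-L$ therefore exceeds $L|E|$ with probability at most $\exp(-L(j+|E|))$. A union bound over $E$ and the set of calendars finishes the proof. ∎

### B.2. Proof of Theorem 2

We bound the regret below by each term of (1).

**The first two terms.** We use the classical bound of Auer et al. (2002, proof of Theorem 5.1). Over $W\ge K$ periods, give a uniformly random Bernoulli arm mean $\frac12+\frac14\sqrt{K/W}$ and the other arms mean $\frac12$. Then every policy has expected regret $\Omega(\sqrt{KW})$. With $W=T$ and the definition of $B$, this gives
$$R^\pi(m,S,V)=\Omega(B).\tag{15}$$

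Next let $N$ be the largest power of two not exceeding $\min\{S,V^{2/3}(T/K)^{1/3}\}$. If there is none, $R^*(S,V)=O(B)$. Otherwise $N\le T/K$, and we place independent copies of the classical instance on the $N$-cells of calendar $m$. Both budgets are respected. Observations outside a cell are independent of its best arm, so the classical bound applies to each cell. The total regret is $\Omega(\sqrt{KNT})=\Omega(R^*(S,V))$.

**The last term.** Fix a power of two $s$ with $L^3\le s\le\min\{B/K,\sqrt T\}$. We show that all but at most $s$ calendars satisfy
$$R^\pi(m,S,V)\ge\frac{sKT}{4L^4B}-5B\qquad\text{whenever }S\ge s\text{ and }\min\{S,V\}\ge\frac{s^3K}B.\tag{16}$$

*The instances.* Set
$$N=s^2,\quad\Delta=\frac{\min\{NK/B,1\}}{L^2},\quad\epsilon=\frac{sK}{L^4B\Delta},\quad h=\Big\lfloor\frac1{L\Delta^2}\Big\rfloor,\quad n_0=\Big\lceil\frac{16B}{K\Delta}\Big\rceil.$$
Then $\epsilon\le L^{-2}$ and $n_0\le17B/(K\Delta)$. All rewards are Bernoulli.

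Under $\mathbb P_0$, arm 1 has mean $\frac12$ and all other arms have mean $\frac12-\Delta$. The regret is at most $B$, so some arm $k\ne1$ has at most $2B/(K\Delta)$ expected pulls. It reaches $n_0$ pulls with probability at most $1/8$.

Under $\mathbb P_m$, each $N$-cell of calendar $m$ is independently *good* with probability $\epsilon$. Arm $k$ has mean $\frac12+\Delta$ on good cells and $\frac12-\Delta-2\epsilon\Delta/(1-\epsilon)$ on the others. Its prior mean is therefore still $\frac12-\Delta$. The other arms are unchanged.

The expected number of good cells is $\epsilon N=L^{-2}\max\{s,s^3K/B\}\ge32$. By Chebyshev's inequality, the number lies in $[\epsilon N/2,2\epsilon N]$ with probability at least $7/8$. In that case the dynamic oracle has hardness at most $4\epsilon N+1\le S$, and the variation is at most $16\epsilon\Delta N\le V$.

*The information.* Stop observing at the $n_0$-th pull of arm $k$, and let $E$ be the set of periods in which it has been pulled. Let $\mathrm{hv}_m$ count the $N$-cells of calendar $m$ that contain at least $h$ periods of $E$.

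Enlarge the observations by disclosing a cell's type after its $h$-th pull of arm $k$. Under $\mathbb P_0$, the disclosure is always "not good". The policy ignores these disclosures.

The log-likelihood ratio between a cell's two types has increments $O(\Delta)$ and, under $\mathbb P_0$, drift $O(\Delta^2)$ per pull. Since $h\Delta^2\le1/L$, Hoeffding's inequality shows that w.h.p. the ratio stays below 2 in every cell until disclosure. On this event, the posterior probability $\epsilon'$ that a cell is good never exceeds $2\epsilon$.

The predictive mean of a pull under $\mathbb P_m$ differs from its mean under $\mathbb P_0$ by $2\Delta(\epsilon'-\epsilon)/(1-\epsilon)$. In the chain rule for relative entropy, the first pull in a cell thus contributes zero. Each later pull contributes at most $C\epsilon^2\Delta^2$, and each disclosure at most $4\epsilon$. Off the high-probability event, each step contributes $O(T)$. Therefore
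$$\mathrm{KL}(\mathbb P_0\|\mathbb P_m)\le C\epsilon^2\Delta^2\,\mathbb E_0\mathrm{rep}_m(E)+4\epsilon\,\mathbb E_0\mathrm{hv}_m+0.01.\tag{17}$$

Our parameters satisfy $h\ge4n_0/N+4L$. By (10), $\sum_m\mathrm{hv}_m\le4Ln_0/h$, and so
$$\sum_m\epsilon\,\mathrm{hv}_m\le136s/L^2.$$

If $NK\le B$, then $\epsilon^2\Delta^2\mathrm{rep}_m(E)\le\epsilon^2\Delta^2n_0\le17L^{-6}$ for every $m$. If $NK>B$, then $n_0\le17L^2B/K$, and (G2) gives
$$\sum_m\big(\epsilon^2\Delta^2\mathrm{rep}_m(E)-CL^{-4}\big)_+\le L\epsilon^2\Delta^2n_0\le17s/L^5.$$
In either case, (17) is at most $0.03$ outside a set $\mathcal F_s$ of at most $s$ calendars.

*The regret.* Let $m\notin\mathcal F_s$. By Pinsker's inequality, the two laws of the stopped observations are within $1/8$ in total variation. So with $\mathbb P_m$-probability at least $5/8$, arm $k$ is pulled fewer than $n_0$ times and the number of good cells is in the range above.

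Regret against the dynamic oracle is nonnegative in every period. It is at least $\Delta$ in each period of a good cell in which $k$ is not pulled. Some instance within both budgets therefore has regret at least $\frac12\Delta(\epsilon T/2-n_0)$. This proves (16).

**The ranking.** List the members of the sets $\mathcal F_s$ in increasing order of $s$, followed by the remaining calendars. A calendar of rank $m\ge2s$ is then outside $\mathcal F_s$.

Let $s^*$ be the minimum in (1). The assumption $\min\{S,V\}\le T/K$ gives $s^*\le B/K$. There are three cases.

- If $s^*<4L^3$, the last term of (1) is at most $4L^3B$, and (15) suffices.
- If $s^*>\sqrt T$, then $s^*\ge T/B$. Together with $(s^*)^3\le B\min\{S,V\}/K$, this gives $s^*KT/B\le\sqrt{KT\min\{S,V\}}\le R^*(S,V)$.
- Otherwise, apply (16) with a power of two $s\in(s^*/4,s^*/2]$, and use (15) to absorb the term $5B$.

In every case the regret is $\tilde\Omega(s^*KT/B)$. ∎

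### B.3. Proof of Proposition 2

Only values $s\le M$ are needed, so $N\le M^2$ and $NK\le B$. Repeat the preceding proof with $\Delta=NK/(L^2\Gamma B)$ and $\epsilon=1/(L^2s)$, keeping the formulas for $h$ and $n_0$. The bound $\mathrm{rep}_m(E)\le n_0$ suffices, so (G2) is not used. In place of (10), it is enough to prove $\sum_m\mathrm{hv}_m<N$, because $\epsilon N=s/L^2$.

Suppose that $N$ cells each contain $h$ periods of $E$. They have at least $Nh\ge\Gamma n_0$ incidences with $E$. Let $\deg(t)$ be the number of these cells that contain $t$.

A cell of the calendar with period $\omega$ meets at most $4\omega/N$ residue classes. The product of any $j$ periods is at most $T$. The Chinese remainder theorem thus gives
$$\sum_t\binom{\deg(t)}j\le\frac{2T\cdot4^j}{j!},\qquad\text{and hence}\qquad\sum_t(\deg(t)-j)_+^j\le2T\cdot4^j.$$
By Hölder's inequality, $|E|\le n_0$ and $n_0\ge T/(KN)$,
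$$\sum_{t\in E}\deg(t)\le n_0\big(j+4(2T/n_0)^{1/j}\big)<\Gamma n_0,$$
a contradiction. So (16) holds with its first term divided by $\Gamma$.

Finally, if $V\ge1$, the last entry of the minimum in (1) is at least $(T/K)^{1/6}\ge M$. The bound in Theorem 1(a) is then $\tilde O(F_B(m,S,V))$. ∎
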